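\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem*{thm*}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{exmp}{Example}[section]
\theoremstyle{remark}
\newtheorem*{rem}{Remark}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\jp}[1]{\langle #1\rangle}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

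\begin{document}
\title[Isospectral localization operators]{Gaussian localization operators: isospectral families and convex domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether a planar domain is determined by the eigenvalues of its time-frequency localization operator with Gaussian window. For every finite $r$, we show that every bounded simply connected domain with smooth boundary can be approximated in $C^r$ by an infinite-dimensional family of pairwise non-congruent $C^r$ domains that all have the same eigenvalues. In particular there are such families of strictly convex domains arbitrarily close to any disc, although the disc itself is determined by its eigenvalues. The proof identifies the second differences of a remainder in the eigenvalue asymptotics with a quadratic form in the Laurent coefficients of the exterior conformal map. We deduce consequences for the Ginibre process and for a class of mixed-state localization operators.
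\end{abstract}
\maketitle

\section{Introduction}

A filter that localizes signals to a region of the time-frequency plane carries information about that region. This raises two questions: (i) Does the filter determine the region? (ii) Do its eigenvalues determine the region? This paper is about the second question.

In terms of Werner's convolutions \cite{We}, the filters in question are the \textit{mixed-state localization operators} of Luef and Skrettingland \cite{LS},
\begin{equation*}
\chi_\Omega\star S=\iint_\Omega\pi(z)S\pi(z)^*\,dz .
\end{equation*}
Here $\pi(x,\xi)f(y)=e^{2\pi i\xi\cdot y}f(y-x)$, and $S$ is a positive operator of trace one. The basic example is Daubechies' operator \cite{Da}
\begin{equation*}
\A_\Omega=\chi_\Omega\star(\varphi\otimes\varphi),\qquad\varphi(y)=2^{1/4}e^{-\pi y^2},\qquad\Omega\subset\R^2 .
\end{equation*}
It is shown in \cite[Sec.~6]{LS} that the answer to (i) is yes if the Fourier-Wigner transform of $S$ has no zeros, as is the case for the Gaussian. Recovery of the domain from eigenfunctions is studied in \cite{AD,AGR,Ra}.

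The eigenvalues $\lambda_1\geq\lambda_2\geq\dots$ of $\A_\Omega$ are invariant under Euclidean isometries, so (ii) asks whether they determine $\Omega$ up to congruence. The known results point towards a positive answer. The sum of the eigenvalues is the area, for every $S$ \cite[Sec.~6]{LS}. Their rate of decay gives the logarithmic capacity of a bounded Lipschitz domain \cite{FP}, and the eigenvalues of the dilates of a smooth domain give its perimeter \cite{Ol}. By the Faber--Krahn inequality of Nicola and Tilli \cite{NT}, the area and $\lambda_1$ together distinguish a disc from all other sets. We know of no earlier example of two non-congruent domains with the same eigenvalues. We show that such domains are in fact dense, and that they come in very large families.

\begin{thm*}
Let $\Omega\subset\R^2$ be a bounded simply connected domain with $C^\infty$ boundary, and let $1\leq r<\infty$ be an integer. Arbitrarily close to $\Omega$ in the $C^r$ topology there is an infinite-dimensional real-analytic family of pairwise non-congruent Jordan domains $\Omega_x$ with $C^r$ boundary such that all the operators $\A_{\Omega_x}$ have the same eigenvalues, counted with multiplicity.
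\end{thm*}

In particular the answer to (ii) is negative, even locally, among strictly convex domains of any prescribed finite smoothness. As the disc shows, the family cannot in general contain $\Omega$ itself. The theorem concerns the Gaussian window, and the boundaries we construct are not $C^\infty$. We do not know whether there are $C^\infty$ or analytic examples.

Question (ii) is the analogue of Kac's question for the Laplacian \cite{Kac}, which Gordon, Webb and Wolpert answered with a pair of non-convex polygons \cite{GWW}. Pairs of strictly convex isospectral domains were recently found for the Steklov problem \cite{HST} and the Neumann--Poincar\'e operator \cite{AC}. Those constructions transplant eigenfunctions by means of finite symmetries. We instead use the eigenvalues as coordinates on a space of domains, in the spirit of P\"oschel and Trubowitz \cite{PT}.

Let us describe the mechanism. Write the exterior conformal map of $\Omega$ as
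\begin{equation*}
z_0+\sqrt{t/\pi}\,\Big(w+\sum_{m\geq2}a_mw^{1-m}\Big),
\end{equation*}
and suppose that $a_m=O(m^{-s})$ for a suitable large $s$. We prove that $\lambda_nn!/t^n$ is a polynomial in $n^{-1/2}$ plus a remainder $nr_n$, and that the second difference of $r_n$ is, to leading order, a Hermitian form in the coefficients $a_m$ with $m$ near $n$. Each small eigenvalue thus imposes one real condition on one complex coefficient. These conditions can be solved simultaneously if a certain kernel on $\partial\Omega$, with one variable fixed, has no zeros. We show that this holds for a dense set of domains. The polynomial and the first few eigenvalues contribute only finitely many further conditions.

The use of Faber polynomials for area integrals is classical \cite{Su}. Grunsky matrices play a similar role in \cite{JV}, and complete asymptotic expansions of weighted orthogonal polynomials on analytic domains are obtained in \cite{HW}. Our argument depends on the part of the eigenvalues that such expansions do not capture.

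\section{Notation and terminology}

We identify a sequence $x$ on $\Z$ with the series $\sum_kx(k)w^k$ on the circle $\T$, where $w=e^{i\theta}$. Thus $w^k$ is a unit vector and $xy$ denotes convolution. Pointwise products of sequences are written with their arguments, and $x^Ty=\sum_kx(k)y(k)$. A function on $\T$ is also identified with the matrix of multiplication by it.

We put $D=w\,d/dw$, so that $Dx(k)=kx(k)$. By $D^{-1}$ we mean the diagonal matrix with entries $d(k)=1/k$ for $k\neq0$ and $d(0)=0$. The projection onto the indices $k\geq1$ is $P$, and $P_-=I-P$.

With $\jp k=1+|k|$, the space $\ell^\infty_\alpha$ has norm $\|x\|_\alpha=\sup_k\jp k^\alpha|x(k)|$. If $s>1$, convolution with an element of $\ell^\infty_s$ is bounded on $\ell^\infty_\alpha$ for $1-s<\alpha\leq s$. For a sequence of numbers $r_n$, a family of sequences $\xi_n$ and a matrix $A$ we write
\begin{gather*}
\Delta r_n=r_{n+1}-r_n,\qquad\nabla\xi_n(k)=\xi_{n+1}(k+1)-\xi_n(k),\\
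\nabla A(k,l)=A(k+1,l+1)-A(k,l).
\end{gather*}
Note that $\nabla$ commutes with convolution by a fixed sequence, and that $\Delta\sum_k\xi_n(k)=\sum_k\nabla\xi_n(k)$.

\section{Preliminaries}

\subsection{Concepts from time-frequency analysis}
We identify $(x,\xi)$ with $x-i\xi$. The Bargmann transform carries $\A_\Omega$ to the Toeplitz operator with symbol $\chi_\Omega$ on the Fock space with weight $e^{-\pi|z|^2}$ \cite[Sec.~3.4]{Gr}. Every Jordan domain can be written as $\Omega=z_0+\sqrt{t/\pi}\,\Omega_a$, where $t>0$ and
\begin{equation*}
\psi(w)=w+\sum_{m\geq2}a_mw^{1-m}
\end{equation*}
maps $\{|w|>1\}$ conformally onto the exterior of $\Omega_a$. We keep $z_0$ and $t$ fixed throughout, and put $a_m=0$ for $m<2$. After a translation and a dilation, the $\lambda_n$ are the eigenvalues of $\mathfrak g$ relative to $\mathfrak h$ on entire functions, where
\begin{equation*}
\mathfrak g(f,g)=\frac1\pi\iint_{\Omega_a}f\bar g\,e^{-t|z|^2}dA,\qquad
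\mathfrak h(f,g)=\frac1\pi\iint_{\C}f\bar g\,e^{-t|z|^2}dA .
\end{equation*}

\subsection{Concepts from complex analysis}
\subsubsection{Faber polynomials and Grunsky coefficients}
Assume that $\psi$ extends to a $C^2$ embedding of $\T$. The \textit{Grunsky coefficients} $c_{kl}$ are defined by
\begin{equation}\label{eq:grunsky}
\frac{\psi(w)-\psi(u)}{w-u}=1-\sum_{k,l\geq1}a_{k+l}w^{-k}u^{-l}=\exp\Big(-\sum_{k,l\geq1}c_{kl}w^{-k}u^{-l}\Big).
\end{equation}
This function has no zeros for $1\leq|w|,|u|\leq\infty$. The \textit{Faber polynomials} satisfy $F_k\circ\psi=w^k+k\sum_lc_{kl}w^{-l}$. Since $\partial\Omega_a$ is a quasicircle, the matrix $\mathbf c=(\sqrt{kl}\,c_{kl})$ has norm less than one on $\ell^2$ \cite[Sec.~3.1 and 9.4]{Po}.

We use the monic polynomials $g_k=F_k'/k$ of degree $k-1$ as a basis. For a polynomial $f$ let $Uf=(D\psi)(f\circ\psi)$. Then $Uf(0)=0$ and
\begin{equation*}
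U\sum_{k\geq1}p(k)g_k=Jp,\qquad\text{where }J=I+\Gamma,\quad\Gamma(-l,k)=-l\,c_{kl}\quad(k,l\geq1),
\end{equation*}
and $\Gamma$ has no other non-zero entries. Because $U(z^jf)=\psi^jUf$, every finitely supported $p$ satisfies
\begin{equation}\label{eq:graph}
\psi^jJp=JP\psi^jJp,\qquad(\psi^jJp)(0)=0\qquad(j\geq0).
\end{equation}
Green's formula gives
\begin{equation}\label{eq:green}
\frac1\pi\iint_{\Omega_a}f\bar g\,dA=\sum_{k\in\Z}d(k)\,Uf(k)\,\overline{Ug(k)} .
\end{equation}
We will often use that $\psi^j(j)=1$ and $\psi^j(k)=0$ for $k>j$.

\subsubsection{The parameter space}
Fix $s=s_0+\frac18$ with an integer $s_0\geq12$. Let $X$ be the space of complex sequences $(a_m)_{m\geq2}$ with finite norm $\sup m^s|a_m|$. The map $a\mapsto\psi$ is affine and continuous from $X$ to $C^{s_0-1}(\T)$. Fix $a^*$ corresponding to a Jordan domain with $C^\infty$ boundary. Then $a^*$ decreases rapidly, and by \eqref{eq:grunsky} every $a\in X$ near $a^*$ also corresponds to a Jordan domain.

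To obtain holomorphic dependence on parameters we replace $\bar a$ by an independent variable $\tilde a$. We let $(a,\tilde a)$ range over a ball $\U\subset X\times X$ around the \textit{base point} $(a^*,\overline{a^*})$, which we shrink finitely many times. Points with $\tilde a=\bar a$ are called \textit{real}. A tilde on any object means that $a$ and $\tilde a$ are exchanged in its definition, and $A^\sharp=\tilde A^T$. At real points $A^\sharp=A^*$ and $\psi^\sharp=\bar\psi$. We put
\begin{equation*}
\tau_j=\frac{(-t)^j}{j!},\qquad\omega=\exp(-t\psi\psi^\sharp)=\sum_{j\geq0}\tau_j(\psi^\sharp)^j\psi^j .
\end{equation*}
All constants and $O$-terms are uniform on $\U$. We write $O_j(x)$ for a quantity bounded by $C^{j+1}x$. For example $\|\psi^j\|_s=O_j(1)$. Such bounds can always be summed against $\tau_j$.

\subsection{Concepts from operator theory}\label{sec:op}
A bounded operator $A$ on $\ell^2$ is \textit{coercive} if $\re\langle Ax,x\rangle\geq c\|x\|^2$ for some $c>0$. Its compressions are then uniformly invertible, and the inverses of its finite sections converge strongly to $A^{-1}$. We need three further facts.
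\begin{enumerate}
\item If $\alpha>1$, $|A(k,l)|\leq C_0\jp{k-l}^{-\alpha}$ and $\|A^{-1}\|_{\ell^2\to\ell^2}\leq C_0$, then $|A^{-1}(k,l)|\leq C\jp{k-l}^{-\alpha}$, where $C$ depends only on $C_0$ and $\alpha$ \cite{Ja,GK}.
\item If $Z$ is a bounded operator on $\ell^\infty$ with range in $c_0$, then $I+Z$ is Fredholm. Indeed, operators from $\ell^\infty$ to a separable space are weakly compact, and the square of a weakly compact operator on $\ell^\infty$ is compact \cite{Gro}.
\item An operator with a right inverse modulo finite rank operators has a complemented kernel and a closed range of finite codimension. Those with infinite-dimensional kernel form an open set, by stability of the semi-Fredholm index.
\end{enumerate}

\subsection{A space of sequences with asymptotic expansions}
Let $Y$ be the space of sequences $(y_n)_{n\geq n_0}$ of the form
\begin{equation*}
y_n=\sum_{0\leq p<4s-6}y^{(p)}n^{-p/2}+nr_n,\qquad\Delta^ir_n=O(n^{2-2s-i})\quad(i=0,1,2),
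\end{equation*}
where $p$ runs over integers. We increase $n_0$ when needed. The decomposition is unique, and we put
\begin{equation*}
\RR_n(y)=n^{2s}\Delta^2r_n .
\end{equation*}
If $r_n\to0$, the bound for $i=2$ implies the other two by summation. Hence $y\mapsto((y^{(p)})_p,\RR(y))$ identifies $Y$ with the product of a finite-dimensional space and $\ell^\infty$, and we norm $Y$ accordingly. The space is invariant under shifts of $n$.

\begin{lem}\label{lem:Y}
The following hold, with uniform bounds.
\begin{enumerate}
\item Suppose that $y_n$ has a complete asymptotic expansion in non-negative powers of $n^{-1/2}$, or that $y_n=O(n^{-2s})$, or that $y_n=f(1/n)$ where $f$ has $2s_0-2$ bounded derivatives on $(0,1]$. Then $y\in Y$ and $\RR_n(y)\to0$.
\item Let $y$ be a vector of elements of $Y$ with limit $y_\infty$, and let $F$ be holomorphic near $y_\infty$. Then $F(y)\in Y$ and $\RR_n(F(y))=F'(y_\infty)\RR_n(y)+o(1)$.
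\end{enumerate}
\end{lem}
\begin{proof}
Part (1) follows from Taylor's formula, since $4s-6$ is not an integer and $2s_0-2>2s-3$. For (2), write $y_n=q(n^{-1/2})+nr_n$ with a polynomial $q$. Then $F(y_n)=F(q)+nF'(q)r_n+O(n^{6-4s})$, and $\Delta^2(F'(q)r_n)=F'(y_\infty)\Delta^2r_n+O(n^{-2s-1/2})$ by the product rule.
\end{proof}

\section{Localization operators in the Faber basis}

We now express the forms $\mathfrak g$ and $\mathfrak h$ as matrices. The first step is to show that $c_{kl}$ essentially depends only on $k+l$.

\subsection{Estimates for the Grunsky coefficients}
\begin{lem}\label{lem:grunsky}
Let $\gamma_N=\sum_{0\leq m\leq N/2}(1/\psi')(-m)\,a_{N-m}$. Then $\gamma_N=O(N^{-s})$ and
\begin{equation*}
c_{kl}=\gamma_{k+l}+O\big((k+l)^{-s}\min(k,l)^{4-s}\big).
\end{equation*}
In particular $\Gamma(-l,k)=O(l(k+l)^{-s})$.
\end{lem}
\begin{proof}
Let $\mathcal W_\alpha$ be the Banach algebra of power series in $1/w,1/u$ whose coefficients are summable with weight $\jp{k+l}^\alpha$. Write \eqref{eq:grunsky} as $1-b$. By Wiener's lemma $1-b$ is invertible in $\mathcal W_{s-4}$, and dilations join it to $1$ through invertible elements. So the inverse and the logarithm are bounded holomorphic functions near $1-b$, in both $\mathcal W_0$ and $\mathcal W_{s-4}$.

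Let $N=k+l$ be large, and split $b=b'+b''$, where $b'$ contains the terms of degree at most $N/8$. Then $b''=O(N^{2-s})$ in $\mathcal W_0$. The series $f=1/(1-b')$ is bounded in $\mathcal W_{s-4}$, and in $\mathcal W_0$ we have
\begin{equation*}
-\log(1-b)=-\log(1-b')+b''f+O(N^{4-2s}),\qquad f=\frac1{1-b}+O(N^{2-s}).
\end{equation*}
Multiplying the terms of degree $m$ by $N^{4sm/N}$ is a dilation of the variables. It changes $b'$ in $\mathcal W_0$ by at most
\begin{equation*}
C\sum_{2\leq m\leq N/8}m^{1-s}(N^{4sm/N}-1)=o(1),
\end{equation*}
as one sees by splitting the sum at $N/\log^2N$. The dilates of $\log(1-b')$ and $f$ are therefore bounded in $\mathcal W_0$. So the parts of these two series of degree greater than $N/2$ have norm $O(N^{-2s})$, and
\begin{equation*}
c_{kl}=\sum_{p<k,\ q<l,\ p+q\leq N/2}f_{pq}\,a_{N-p-q}+O(N^{4-2s}).
\end{equation*}
Dropping the conditions $p<k$ and $q<l$ costs $O(N^{-s}\min(k,l)^{4-s})$. Replacing $f$ by $1/(1-b)$ costs $O(N^{2-2s})$. What remains is $\gamma_N$, because $1-b=\psi'$ for $u=w$. The last identity also shows that $1/\psi'\in\ell^1$, which bounds $\gamma_N$.
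\end{proof}

\begin{cor}\label{cor:gamma}
\begin{enumerate}
\item For $x\in\ell^\infty_s$ put $\Phi_x(m)=\sum_{|q|\leq m/2}\gamma_{m+q}x(q)$. Then $\Phi_x(m)=O(m^{-s}\|x\|_{\ell^1})$, and for $n,l\geq1$
\begin{equation*}
(\Gamma Pw^nx)(-l)=-l\,\Phi_x(n+l)+O(\|x\|_s\,n^{-s}l^{5-s}).
\end{equation*}
\item If $g(k)=O(\jp k)$ and $(\psi^jg)(0)=0$ for all $j\geq0$, then $g=JPg$.
\end{enumerate}
\end{cor}
\begin{proof}
(1) Let $\|x\|_s=1$ and $m=n+l$. Replacing $c_{kl}$ by $\gamma_{k+l}$ in $\sum_{k\geq1}c_{kl}x(k-n)$ costs $O(n^{-s}l^{4-s})$, as one sees by splitting the sum at $k=n/2$. This leaves $\sum_{q>-n}\gamma_{m+q}x(q)$. Every $q$ in exactly one of the ranges $q>-n$ and $|q|\leq m/2$ satisfies $|q|\geq n/2$ and $m+q\geq l/2$. These $q$ contribute $O(n^{-s}l^{1-s})$.

(2) The second identity in \eqref{eq:graph} extends to $p=Pg$ by absolute convergence. So $g'=g-JPg$ is supported in $k\leq0$ and satisfies $(\psi^jg')(0)=0$. Induction on $j$ gives $g'(-j)=0$.
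\end{proof}

\subsection{The Gram matrix on the domain}
Expanding $e^{-t|z|^2}$ and using \eqref{eq:green}, we see that at real points the Gram matrix $(\mathfrak g(g_l,g_k))_{k,l\geq1}$ equals
\begin{equation*}
G=J^\sharp\bG J,\qquad\text{where }\bG=\sum_{j\geq0}\tau_j(\psi^\sharp)^jD^{-1}\psi^j .
\end{equation*}
We take this as the definition of $G$ on $\U$. Let $\hat G=D^{1/2}GD^{1/2}$, and let $G_n$ and $\hat G_n$ be the compressions to the indices $1,\dots,n$.

\begin{lem}\label{lem:G}
For $i=0,1$ we have $\nabla^iG(k,l)=O(k^{-1-i}\jp{k-l}^{2-s})$. The operator $\hat G$ is holomorphic, bounded and uniformly coercive on $\U$. Moreover
\begin{equation*}
G_n^{-1}(k,l)=O(l\jp{k-l}^{4-s}),
\end{equation*}
and $G_n^{-1}$ converges entrywise to $K=D^{1/2}\hat G^{-1}D^{1/2}$.
\end{lem}
\begin{proof}
We have $\bG(k,l)=\sum_j\tau_j\sum_m\tilde\psi^j(m-k)d(m)\psi^j(m-l)$, and $\nabla$ replaces $d(m)$ by $d(m+1)-d(m)$. Since $\jp m^{-1}\leq\jp k^{-1}\jp{m-k}$, the first estimate holds for $\bG$. Also $\bG(k,l)=O(\jp{k-l}^{-s})$, so the terms of $G$ that contain $\Gamma$ or $\Gamma^\sharp$ are $O((k+l)^{-s})$. This proves the estimate for $G$.

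It follows that $\hat G(k,l)=O(\jp{k-l}^{3-s})$, so $\hat G$ is bounded and holomorphic. At the base point \eqref{eq:green} gives $\hat G\geq c(I-\mathbf c^*\mathbf c)$ with $c>0$, and coercivity persists nearby. The remaining claims follow from section \ref{sec:op}.
\end{proof}

\subsection{The Gram matrix on the plane}
Let $E$ be the diagonal matrix with entries $E_k=(k!/t^k)^{1/2}$. Let $W$ be the triangular matrix whose $k$th column expresses $\sqrt k\,g_k/E_k$ in the $\mathfrak h$-normalized monomials $z^{l-1}$. Put $H=W^\sharp W$, so that at real points the $\mathfrak h$-Gram matrix of the polynomials $\sqrt k\,g_k$ is $EHE$. We write $H_{\geq n}$ for the compression of $H$ to the indices $k\geq n$.

\begin{lem}\label{lem:H}
The operators $W^{\pm1}$ are bounded, and $H$ is holomorphic and uniformly coercive on $\U$. For fixed $i,i'\geq0$, the entry $H_{\geq n}^{-1}(n+i,n+i')$ has a complete asymptotic expansion in non-negative powers of $n^{-1/2}$, uniformly on $\U$. For $i=i'=0$ its limit is $1$.
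\end{lem}
\begin{proof}
Let $j=k-l\geq0$ and $\nu_{lk}=(t^j(l-1)!/(k-1)!)^{1/2}$. The coefficient of $z^{l-1}$ in $g_k$ is $(2\pi i)^{-1}\oint w^{k-1}\psi^{-l}dw$, and $U(z^{k-1})=D(\psi^k)/k$. Hence, with Laurent coefficients taken at infinity,
\begin{equation*}
W(l,k)=\nu_{lk}\,[w^{-j}](\psi/w)^{-l},\qquad W^{-1}(l,k)=\nu_{lk}\,\frac lk\,[w^{-j}](\psi/w)^k .
\end{equation*}
We have $\nu_{lk}^2\leq\min(t^j/j!,(2et/k)^j)$. Since $\psi/w=1+O(w^{-2})$, there is $R_0$ such that
\begin{equation}\label{eq:cauchy}
\big|[w^{-j}](\psi/w)^m\big|\leq R^je^{C|m|/R^2}\qquad(m\in\C,\ R\geq R_0).
\end{equation}
Taking $R=\max(R_0,\eta\sqrt k)$ with a small fixed $\eta$ gives $W^{\pm1}(l,k)=O(e^{-j})$. This proves the first claim.

Let $\epsilon=n^{-1/2}$. The coefficient $p_j(m)=[w^{-j}](\psi/w)^{-m}$ is a polynomial in $m$ of degree at most $j/2$, and
\begin{equation*}
W(n+i,n+i+j)=t^{j/2}\epsilon^jp_j(\epsilon^{-2}+i)\prod_{q=0}^{j-1}\big(1+(i+q)\epsilon^2\big)^{-1/2}.
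\end{equation*}
The right side is holomorphic for $|\epsilon|\leq c/(1+|i|+j)$. It is $O(e^{-j})$ there, by \eqref{eq:cauchy} with $R=\eta/|\epsilon|$. So the entry has a Taylor expansion to any order $M$ with remainder $O((\epsilon(1+|i|+j))^Me^{-j})$. The same bound is trivially true when $\epsilon$ is outside this disc, if entries with a non-positive index are read as zero. The leading term is $[w^{-j}]\exp(-ta_2w^{-2})$.

It follows that $H_{\geq n}$, shifted to the indices $i\geq0$, has an expansion $\sum\epsilon^pH^{(p)}$ on rapidly decreasing sequences. Each $H^{(p)}$ preserves rapid decrease, and the remainders are $O(\epsilon^M)$ in $\ell^2$. The operator $H^{(0)}$ is the Toeplitz operator with symbol $\exp(-ta_2w^{-2})\exp(-t\tilde a_2w^2)$. This is a Wiener--Hopf factorization, so $H^{(0)}$ is invertible on rapidly decreasing sequences and its inverse has corner entry $1$. We can now solve $H_{\geq n}x=w^{n+i'}$ order by order, and coercivity bounds the error.
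\end{proof}

\section{The boundary kernel and its zeros}

The quadratic form that governs the eigenvalues will be expressed by the matrix
\begin{equation*}
\bK=JKJ^\sharp
\end{equation*}
on $\Z\times\Z$. In this section $\Omega_a$ is any Jordan domain with $C^\infty$ boundary and $\tilde a=\bar a$. We write $\KK(\theta,\theta')=\sum_{k,l}\bK(k,l)e^{ik\theta-il\theta'}$ for the distribution kernel of $\bK$, which is Hermitian. Up to factors $D\psi$, it may be thought of as the boundary value of the Bergman kernel of $\Omega_a$ with weight $e^{-t|z|^2}$.

\begin{lem}\label{lem:kernel}
\begin{enumerate}
\item The kernel $\KK$ is smooth off the diagonal. For fixed $\theta_1$ and small $x\neq0$,
\begin{equation*}
\KK(\theta_1,\theta_1-x)=x^{-2}f_1(x)+f_2(x)\log(x+i0),
\end{equation*}
where $f_1,f_2$ are smooth and neither vanishes at $0$.
\item The entries of $\nabla^2\bK$ are summable. Its continuous kernel $\kappa(\theta,\theta')$ equals $1/\omega$ on the diagonal and $(e^{i(\theta'-\theta)}-1)^2\KK(\theta,\theta')$ off it.
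\item In smooth finite-dimensional families of domains, $\kappa$ is jointly continuous and $\KK$ is jointly smooth off the diagonal.
\end{enumerate}
\end{lem}
\begin{proof}
The kernel of $\bG$ is that of $D^{-1}$ multiplied by $\exp(-t\overline{\psi(e^{i\theta})}\psi(e^{i\theta'}))$. So $\bG$ is a classical elliptic pseudodifferential operator. With $f=t\bar\psi D\psi$, its symbol is
\begin{equation*}
\omega\big(k^{-1}+fk^{-2}+(f^2-t\bar\psi D^2\psi)k^{-3}+\dots\big).
\end{equation*}
By the composition formula, the operator given by the bracket has a parametrix with symbol $k-f+bk^{-1}+\dots$, where $b=t\bar\psi D^2\psi-Df=t|D\psi|^2$. Composing with $\omega^{-1}$ on the right, we get a parametrix $\mathbf Q$ of $\bG$ with symbol
\begin{equation}\label{eq:symbol}
\omega^{-1}k+q_0(\theta)+t|D\psi|^2\omega^{-1}k^{-1}+\dots .
\end{equation}
The matrix $\Gamma$ is smoothing, and $P$ commutes with pseudodifferential operators modulo smoothing operators. Hence $GP\mathbf QP=I+S_1$ and $P\mathbf QPG=I+S_2$ on the positive indices, with $S_1,S_2$ smoothing. It follows that $K=P\mathbf QP-P\mathbf QPS_1+S_2KS_1$, so $\bK-P\mathbf QP$ is smoothing. All these operators depend smoothly on parameters.

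Thus $\bK$ has the symbol \eqref{eq:symbol} for $k>0$, and a rapidly decreasing symbol for $k<0$. Part (1) is the usual form of the kernel of such an operator, with $f_1(0)=-1/\omega$ and $f_2(0)=-t|D\psi|^2/\omega$. The second differences of the symbol in $k$ are $O(\jp k^{-3})$ in $C^\infty(\T)$, and their sum telescopes to $1/\omega$. This gives (2) and (3).
\end{proof}

\begin{exmp}
For the disc, $\bK$ is diagonal. Its entries for $k\geq1$ are $1/\int_0^1x^{k-1}e^{-tx}dx=e^t(k-t+t/k+\dots)$, in agreement with \eqref{eq:symbol}.
\end{exmp}

We call $a$ \textit{non-degenerate} if $\KK(\theta,0)\neq0$ for all $0<\theta<2\pi$. Equivalently, $\kappa(0,\cdot)$ has no zeros. The logarithmic term in lemma \ref{lem:kernel}, which is due to the Gaussian weight, allows us to remove zeros by perturbation.

\begin{prop}\label{prop:generic}
Every smooth $\Omega_a$ is a $C^\infty$ limit of smooth domains with non-degenerate coefficient sequences.
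\end{prop}
\begin{proof}
Let $v\in C^\infty(\T)$ be real and orthogonal to $1$, $\cos\theta$ and $\sin\theta$. Put $\nu=P_-v$, so that $v=2\re\nu$, and consider the variation $\dot\psi=\nu D\psi$. It preserves the normalization of $\psi$, and its normal velocity is $|D\psi|\re\nu$. For fixed polynomials $f,g$ we have
\begin{equation*}
\dot Uf=D(\nu Uf),\qquad\dot{\mathfrak g}(f,g)=\frac1{2\pi}\int_0^{2\pi}v\,\omega\,Uf\,\overline{Ug}\,d\theta .
\end{equation*}
If $\dot g_k=\sum_lN(l,k)g_l$, this means that $\dot J=D\nu J+JN$ and $\dot G=J^*v\omega J+N^*G+GN$ as products of operators. Since $P\dot J=0$, the operator $N=-PD\nu J$ acts on smooth functions. It cancels when we differentiate $JG^{-1}J^*$, which gives the Hadamard type formula
\begin{equation*}
\dot\bK=D\nu\bK+\bK\bar\nu D-\bK v\omega\bK .
\end{equation*}

Let $y=\KK(\cdot,0)$, and let $\theta_1\neq0$ be a zero of $y$. Call $v$ \textit{admissible} if, in addition, it vanishes near $0$ and $\theta_1$ and is orthogonal to $\cot\frac\theta2$ and $\cot\frac{\theta-\theta_1}2$. Then $\nu$ vanishes at both points, and
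\begin{equation}\label{eq:hadamard}
\partial_\theta^m\dot y(\theta_1)=-\frac1{2\pi}\int_0^{2\pi}\partial_{\theta_1}^m\KK(\theta_1,\theta)\,y\,\omega\,v\,d\theta
\end{equation}
for $m=0$. If the zero has infinite order, then \eqref{eq:hadamard} holds for all $m$.

We use the following principle twice, first calling $\theta_1$ \textit{bad} if it is a zero of infinite order, and then if it is any zero. Suppose that for each bad $\theta_1$ there are two real quantities, chosen from the real and imaginary parts of $y(\theta_1),y'(\theta_1),\dots$, that must vanish at bad points and have linearly independent variations. Then arbitrarily small perturbations of the domain have no bad points. Indeed, being bad is a closed condition, and bad points stay away from $0$ by lemma \ref{lem:kernel}. By compactness there is a family of domains with a small parameter $\epsilon\in\R^M$ in which the bad pairs $(\epsilon,\theta_1)$ lie in finitely many submanifolds of dimension $M-1$. Their projections to $\R^M$ are null sets.

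\textit{Zeros of infinite order.} The distribution $y$ does not vanish on any arc. To see this, note that it annihilates all powers of $\psi$ by \eqref{eq:graph}, so its Cauchy integral vanishes outside $\overline{\Omega_a}$. If $y$ vanished on an arc, the Cauchy integral would also vanish in $\Omega_a$ by analytic continuation. The jump formula would give $y=0$, which is false.

By lemma \ref{lem:kernel}, $\partial_{\theta_1}^m\KK(\theta_1,\theta)$ is asymptotic to a non-zero multiple of $(\theta_1-\theta)^{-m-2}$. The densities in \eqref{eq:hadamard} for $m\geq0$ are therefore linearly independent. They still span an infinite-dimensional space of functionals after the five orthogonality conditions on $v$ are imposed. So the principle applies, and we may assume that all zeros have finite order.

\textit{Zeros of finite order.} Let $\theta_1$ be a zero of order $m$. It suffices to show that $v\mapsto\dot y(\theta_1)$ maps the admissible functions onto $\C$. If it does not, there is $c\neq0$ such that $\omega\im(c\KK(\theta_1,\theta)y(\theta))$ is, away from $0$ and $\theta_1$, a linear combination of the five functions above. With $x=\theta_1-\theta$, lemma \ref{lem:kernel} shows that
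\begin{equation*}
x^2\im\big(cf_2(x)y(\theta_1-x)\log(x+i0)\big)
\end{equation*}
extends smoothly across $x=0$. Hence $x^{m+2}\im(c'\log(x+i0))$ is of class $C^{m+2}$ for some $c'\neq0$. This is impossible: its derivative of order $m+2$ is unbounded if $\im c'\neq0$, and has a jump otherwise.
\end{proof}

\section{Second differences of the eigenvalues}

We return to the complex neighbourhood $\U$. Our goal is to show that the normalized eigenvalues belong to $Y$, and to compute their image under $\RR$ modulo $c_0$. Most of the work concerns the corner entries
\begin{equation*}
Q_n=n^{-1}G_n^{-1}(n-i,n-i'),
\end{equation*}
where $i,i'\geq0$ are fixed. The tilde now also exchanges $i$ and $i'$.

\subsection{A model on the half-line}
For small $\delta>0$ choose $\vartheta\in C^\infty(\R)$ with $|\vartheta-1|\leq3\delta$, such that $\vartheta(x)=1/(1+x)$ for $|x|\leq\delta$ and $\vartheta(x)=1$ for $|x|\geq2\delta$. For $0\leq h\leq1$ let $\Theta_h$ be diagonal with entries $\vartheta(hk)$, and put
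\begin{equation*}
A_h=P_-\sum_j\tau_j(\psi^\sharp)^j\Theta_h\psi^jP_- .
\end{equation*}
For $h=1/n$ this imitates $nG_n$ near its last index, shifted to $0$.

\begin{lem}\label{lem:model}
If $\delta$ is small, then $x_h=A_h^{-1}w^{-i'}$ is well defined. For $h>0$ and $0\leq p\leq2s_0-2$ it satisfies
\begin{equation*}
\|\partial_h^px_h\|_{s-p}\leq C,\qquad\|h\partial_hx_h\|_s\leq C,
\end{equation*}
and $x_h\to x_0$ in $\ell^1$ as $h\to0$. If $i'=0$, then $x_0=\exp(tP_-(\psi\psi^\sharp))$.
\end{lem}
\begin{proof}
Convolution with an element of $\ell^\infty_s$ is bounded on each of the spaces $\ell^\infty_{s-p}$, because $s-p>1-s$. Write $\omega=\omega_+\omega_-$ with $\omega_-=\exp(-tP_-(\psi\psi^\sharp))$. On these spaces $A_0=P_-\omega P_-$ has the inverse $\omega_-^{-1}P_-\omega_+^{-1}$, which gives the formula for $x_0$. Also $A_h-A_0=O(\delta)$, so the $A_h$ are uniformly invertible.

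Since $\partial_h^q\vartheta(hk)=O(\jp k^q)$, the operator $\partial_h^qA_h$ lowers the index of the space by $q$, uniformly in $h$. The operator $h\partial_hA_h$ does not lower it. The estimates follow by differentiating the inverse. Finally $A_h-A_0=O(h)$ from $\ell^\infty_s$ to $\ell^\infty_{s-1}$, which gives the convergence.
\end{proof}

\subsection{Comparison with the model}
\begin{prop}\label{prop:compare}
The sequence $(Q_n)$ belongs to $Y$, with norm bounded on $\U$.
\end{prop}
\begin{proof}
For large $n$ define the following sequences, all of which depend on $n$:
\begin{gather*}
u=w^nx_{1/n},\qquad p=Pu,\qquad u_j=\psi^ju,\qquad V_j=\psi^jJp,\\
\rho=G_np-n^{-1}w^{n-i'},\qquad y=G_n^{-1}\rho .
\end{gather*}
Here $\rho$ and $y$ are extended by zero outside $1\leq k\leq n$. We have $\tilde G_n=G_n^T$ and $\tilde A_h=A_h^T$, so $\tilde x_h^TA_hx_h=x_h(-i)=\tilde x_h(-i')$. Expanding $\tilde\rho^TG_n^{-1}\rho$ therefore gives
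\begin{equation}\label{eq:identity}
Q_n=x_{1/n}(-i)-n\sum_{k\in\Z}\EE_n(k),
\end{equation}
where
\begin{equation*}
\EE_n(k)=\sum_j\tau_j\Big(d(k)V_j(k)\tilde V_j(k)-\tfrac1n\vartheta\big(\tfrac kn-1\big)u_j(k)\tilde u_j(k)\Big)-\tilde\rho(k)y(k).
\end{equation*}
By lemmas \ref{lem:Y} and \ref{lem:model}, the first term in \eqref{eq:identity} belongs to $Y$ and contributes $o(1)$ to $\RR_n(Q)$. It remains to prove that
\begin{equation}\label{eq:density}
\sum_k|\EE_n(k)|=O(n^{2-2s}),\qquad\nabla^2\EE_n(k)=O(n^{-2s}\jp k^{-2}).
\end{equation}

\textit{Step 1: the structure of $V_j$.} Let $\phi_j(k)=\Phi_{\psi^jx_{1/n}}(n-k)$. We claim that
\begin{equation}\label{eq:structure}
\begin{gathered}
V_j(k)=1_{k>0}\,u_j(k)+1_{k<0}\,k\phi_j(k)+\eta_j(k),\\
\eta_j(k)=O_j(n^{-s}\jp k^{5-s}),\qquad\eta_j(k)=0\text{ for }k>j .
\end{gathered}
\end{equation}
The sequence $Jp-u$ is supported in $k\leq0$, where it is $O(n^{-s}\jp k)$ by corollary \ref{cor:gamma}. So $V_j-u_j$ vanishes for $k>j$ and is $O_j(n^{-s})$ for $1\leq k\leq j$. Powers of $j$ are absorbed by $O_j$, so this proves the claim for $k>0$. By \eqref{eq:graph} we have $P_-V_j=\Gamma Pu_j+\Gamma P\eta_j$, and corollary \ref{cor:gamma} gives the claim for $k\leq0$.

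\textit{Step 2: the sum over $j$.} Put $m_n(k)=1_{k>0}\,d(k)-\frac1n\vartheta(\frac kn-1)$, which vanishes for $|k-n|\leq\delta n$. Since $u_j(k)=O_j(n^{-s})$ for $k\leq j$, the bracket in $\EE_n(k)$ equals
\begin{equation}\label{eq:bracket}
m_n(k)u_j(k)\tilde u_j(k)+1_{k<0}\,k\phi_j(k)\tilde\phi_j(k)+O_j(n^{-2s}\jp k^{5-s}).
\end{equation}
For $q=0,1$ we have $\nabla^qm_n(k)=O(\jp k^{-1-q}+n^{-1-q})$. By lemma \ref{lem:model} we also have $\nabla^qu_j(k)=O_j(n^{-q}(n+|k|)^{-s})$ when $|k-n|\geq\delta n/2$. Setting $f_j(k)=m_n(k)u_j(k)$, we obtain
\begin{equation}\label{eq:fj}
\nabla^qf_j(k)=O_j(n^{-s}\jp k^{-1-q})\qquad(q=0,1).
\end{equation}
In the same way, $\nabla$ of the first term in \eqref{eq:bracket} is $O_j(n^{-2s}\jp k^{-2})$, and hence so is $\nabla^2$.

The derivatives $\partial_hx_h$ and $\partial_h^2x_h$ are bounded in $\ell^1$, and $\nabla$ does not change $n-k$. For $k<0$ this gives
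\begin{equation*}
\phi_j(k)=O_j((n+|k|)^{-s}),\qquad\nabla^q\phi_j(k)=O_j(n^{-1-q}(n+|k|)^{-s})\quad(q=1,2).
\end{equation*}
The second difference of $k1_{k<0}$ is supported at $k=-1$. So $\nabla^2$ of the second term in \eqref{eq:bracket} is also $O_j(n^{-2s}\jp k^{-2})$. The same bounds show that \eqref{eq:bracket} has $\ell^1$ norm $O_j(n^{2-2s})$.

\textit{Step 3: the residual.} We have $Gp=\sum_j\tau_j(P+\Gamma^\sharp)(\psi^\sharp)^jD^{-1}V_j$. Subtracting the shifted equation for $x_{1/n}$ and using \eqref{eq:structure}, we get
\begin{equation*}
\rho(k)=\sum_j\tau_j\big((\psi^\sharp)^jf_j\big)(k)+O(n^{-s}k^{5-s})\qquad(1\leq k\leq n).
\end{equation*}
Here the term with $\Gamma^\sharp$ is $O(n^{-s}k^{2-s})$. Indeed, the entries of $(\psi^\sharp)^jD^{-1}V_j$ at negative indices involve only $V_j(l)$ with $l\leq j$, and so they are $O_j(n^{-s})$. By \eqref{eq:fj}, $\nabla^q\rho(k)=O(n^{-s}\jp k^{-1-q})$ for $q=0,1$ and all $k$. Lemma \ref{lem:G} then gives $y(k)=O(n^{-s})$.

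Let $y^+$ be the sequence $y$ for $n+1$. For $1\leq k\leq n$,
\begin{equation*}
\sum_{l=1}^nG(k,l)\nabla y(l)=\nabla\rho(k)-G(k+1,1)y^+(1)-\sum_{l=1}^n\nabla G(k,l)y^+(l+1)=O(n^{-s}k^{-2}).
\end{equation*}
Another application of lemma \ref{lem:G} gives $\nabla y(k)=O(n^{-s}\jp k^{-1})$. Hence $\tilde\rho(k)y(k)$ satisfies both estimates in \eqref{eq:density}.
\end{proof}

\subsection{The quadratic form}
From now on $Q_n$ denotes the entry with $i=i'=0$. Its limit is the constant coefficient $Q_\infty$ of $x_0$, which is non-zero, and positive at real points. We say that $f\in\ell^\infty_s$ has \textit{tail} $\alpha\in\ell^\infty(\Z)$ along a subsequence if $n^sf(k-n)\to\alpha(k)$ along it for every $k$. Splitting the convolution in the middle shows that if $f,f'$ have tails $\alpha,\alpha'$, then $ff'$ has tail $f\alpha'+f'\alpha$.

\begin{prop}\label{prop:form}
For each point of $\U$ there is a bounded bilinear form $B$ on $\ell^\infty(\Z)$ with the following properties.
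\begin{enumerate}
\item If $\psi,\tilde\psi$ have tails $\alpha,\tilde\alpha$ along a subsequence, then $\RR_n(Q)\to B(\alpha,\tilde\alpha)$ along it.
\item For fixed $\alpha,\tilde\alpha$, the number $B(\alpha,\tilde\alpha)$ is continuous on $\U$.
\item At the base point, $B(\alpha,\tilde\alpha)=(\tilde\chi\tilde\alpha)^T(\nabla^2\bK)(\chi\alpha)$, where $\chi=\omega x_0/D\psi$.
\end{enumerate}
\end{prop}
\begin{proof}
\textit{Step 1: a limiting problem.} For arbitrary $\alpha,\beta\in\ell^\infty(\Z)$ define
\begin{gather*}
\phi=x_0\alpha/D\psi,\qquad p^\infty=P(\beta-D\phi),\qquad V_j^\infty=D(\psi^j\phi)+\psi^jJp^\infty,\\
\rho^\infty=\sum_j\tau_jJ^\sharp(\psi^\sharp)^jD^{-1}V_j^\infty,\qquad y^\infty=K\rho^\infty .
\end{gather*}
Here $1/D\psi$ is summable with weight $\jp k^{s-4}$, by the proof of lemma \ref{lem:grunsky}. Define the objects with a tilde from a second pair $\tilde\alpha,\tilde\beta$, and put
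\begin{equation*}
\EE(k)=\sum_j\tau_jd(k)V_j^\infty(k)\tilde V_j^\infty(k)-\tilde\rho^\infty(k)y^\infty(k).
\end{equation*}
For these objects, the step from $n$ to $n+1$ in the definition of $\nabla$ means multiplication of $\alpha,\beta,\tilde\alpha,\tilde\beta$ by $w$.

Since $p^\infty(k)=O(k)$, we have $\Gamma p^\infty(-l)=O(l^{3-s})$, and $\psi^jp^\infty(k)=O_j(\jp k^{2-s})$ for $k\leq0$. It follows that $V_j^\infty$ has the form \eqref{eq:structure}, without the factor $n^{-s}$, with the bounded sequences
\begin{equation*}
u_j=\psi^j\beta+j\psi^{j-1}x_0\alpha,\qquad\phi_j=\psi^j\phi .
\end{equation*}
Now $\nabla u_j=\nabla\phi_j=0$. Steps 2 and 3 of the previous proof apply with $1_{k>0}\,d(k)$ in place of $m_n(k)$ and $G$ in place of $G_n$. They give $\nabla^2\EE(k)=O(\jp k^{-2})$. So
\begin{equation*}
B=-\sum_k\nabla^2\EE(k)
\end{equation*}
is a bounded bilinear form in $(\alpha,\beta)$ and $(\tilde\alpha,\tilde\beta)$. By dominated convergence it is continuous on $\U$, and continuous under bounded pointwise convergence of the four sequences.

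\textit{Step 2: evaluation of $B$.} Suppose first that the four sequences are finitely supported, so that all the sums below converge absolutely. The matrix $D^{-1}D$ only removes the constant coefficient, and $J^\sharp(\psi^\sharp)^jw^0=0$ by \eqref{eq:graph}. Therefore
\begin{equation*}
\rho^\infty=b+Gp^\infty,\qquad\text{where }b=J^\sharp\omega\phi .
\end{equation*}
In the same way, with $\mathbf D=\sum_j\tau_j(\psi^\sharp)^jD\psi^j$ as a product of operators,
\begin{equation*}
\sum_j\tau_j(\tilde V_j^\infty)^TD^{-1}V_j^\infty=\tilde\phi^T\mathbf D\phi+(\tilde p^\infty)^Tb+\tilde b^Tp^\infty+(\tilde p^\infty)^TGp^\infty .
\end{equation*}
Subtracting $(\tilde\rho^\infty)^TK\rho^\infty$ removes all terms containing $p^\infty$ or $\tilde p^\infty$, and leaves
\begin{equation*}
\sum_k\EE(k)=\tilde\phi^T\mathbf D\phi-(\tilde\omega\tilde\phi)^T\bK(\omega\phi).
\end{equation*}
Since $\nabla^2\mathbf D=0$, the formula in (3) holds for finitely supported sequences at every point of $\U$. By continuity, $B$ never depends on $\beta$ and $\tilde\beta$. At the base point $\nabla^2\bK$ is summable, so the formula extends to all bounded $\alpha,\tilde\alpha$.

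\textit{Step 3: passage to the limit.} Assume the hypothesis of (1). As $B$ does not depend on $\beta,\tilde\beta$, we may pass to further subsequences. We may thus assume that $n^su(k)\to\beta(k)$ and $n^sV_0(k)\to V(k)$ for every $k$, and likewise with tildes. Here $\beta$ is bounded, $V(k)=O(\jp k)$ and $PV=P\beta$.

The tail of $\psi^j$ is $j\psi^{j-1}\alpha$. Splitting the sum $V_j(k)=\sum_l\psi^j(k-l)V_0(l)$ at $l=n/2$, we find the pointwise limit
\begin{equation*}
n^sV_j\to\psi^jV+j\psi^{j-1}x_0\alpha=D(\psi^j\phi)+\psi^j(V-D\phi).
\end{equation*}
Since $V_j(0)=0$ for all $j$, corollary \ref{cor:gamma} gives $V-D\phi=Jp^\infty$. Thus $n^sV_j\to V_j^\infty$. The entry $Gp(k)$ involves only $V_j(l)$ with $l\leq k+j$, so dominated convergence gives $n^s\rho\to\rho^\infty$. Then $n^sy\to y^\infty$ by lemma \ref{lem:G}, and $n^{2s}\EE_n\to\EE$.

Replacing $n$ by $n+1$ multiplies $\alpha$ by $w$. It also multiplies $\beta$ by $w$, because $\|x_{1/(n+1)}-x_{1/n}\|_s=O(1/n)$. Hence $n^{2s}\nabla^2\EE_n(k)\to\nabla^2\EE(k)$ for every $k$. Now (1) follows from \eqref{eq:identity}, \eqref{eq:density} and dominated convergence.
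\end{proof}

\subsection{From Gram matrices to eigenvalues}
The numbers $E_k$ grow so quickly that $\lambda_n$ is determined, to any polynomial accuracy, by finitely many corner entries.

\begin{thm}\label{thm:eigen}
There are $n_0$ and a bounded holomorphic map $\mu:\U\to Y$ such that
\begin{equation*}
\lambda_n=\mu_n\frac{t^n}{n!}\qquad(n\geq n_0)
\end{equation*}
at real points. At every point of $\U$ we have $\RR_n(\mu)=-Q_\infty^{-2}\RR_n(Q)+o(1)$.
\end{thm}
\begin{proof}
At real points the $\lambda_n$ are the eigenvalues of $H^{-1}E^{-1}\hat GE^{-1}$. By coercivity and the min-max principle, $\lambda_nE_n^2$ stays in a compact subset of $(0,\infty)$ for large $n$. Fix a closed annulus centred at $0$ whose interior contains this set and all values of $1/Q_\infty$, with room to spare.

Let $\Sigma_+$ and $\Sigma_-$ be diagonal, with entries $\min(1,E_n/E_k)$ and $\min(1,E_k/E_n)$ respectively. For $\zeta$ in the annulus put
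\begin{equation*}
L_n(\zeta)=\Sigma_+\hat G\Sigma_+-\zeta\Sigma_-H\Sigma_-=E_n^2\,\Sigma_-\big(E^{-1}\hat GE^{-1}-\zeta E_n^{-2}H\big)\Sigma_- .
\end{equation*}
For large $n$, the entries of $\Sigma_+$ equal $1$ for $k\leq n$, and they are $O(n^{-m/2})$ for $k\geq n+m$ when $m$ is fixed. The entries of $\Sigma_-$ equal $1$ for $k\geq n$, and they are $O(n^{-m/2})$ for $k\leq n-m$. Deleting row and column $n$ from $L_n(\zeta)$ therefore leaves the uniformly invertible operator $\hat G_{n-1}\oplus(-\zeta H_{\geq n+1})+O(n^{-1/2})$. The Schur complement at the index $n$ is
\begin{equation*}
\frac1{Q_n}-\frac\zeta{Q_n'}+O(n^{-1/2}),\qquad\text{where }Q_n'=H_{\geq n}^{-1}(n,n)\to1 .
\end{equation*}
By Rouch\'e's theorem it has exactly one zero $\mu_n$ in the annulus. This zero is holomorphic on $\U$, and at real points it must be $\lambda_nE_n^2$.

Fix an integer $M\geq4s$. Replace by zero the entries of $\Sigma_+$ with $k>n+M$ and the entries of $\Sigma_-$ with $k<n-M$. This changes the Schur complement, and hence its zero, by $O(n^{-2s})$. The indices below $n-M$ now occur only in the term with $\hat G$, and those above $n+M$ only in the term with $H$. Eliminating both groups leaves the matrix
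\begin{equation*}
\Sigma_+\mathcal G_n\Sigma_+-\zeta\Sigma_-\mathcal H_n\Sigma_-
\end{equation*}
on the indices $|k-n|\leq M$. Here $\mathcal G_n^{-1}$ and $\mathcal H_n^{-1}$ are the corresponding corners of $\hat G_{n+M}^{-1}$ and $H_{\geq n-M}^{-1}$. These corners are uniformly coercive. By proposition \ref{prop:compare} and lemmas \ref{lem:H} and \ref{lem:Y}, the entries of $\mathcal G_n$ and $\mathcal H_n$ are therefore bounded in $Y$. In particular they converge uniformly on $\U$.

The remaining entries of $\Sigma_\pm$ are holomorphic functions of $n^{-1/2}$. By the implicit function theorem, after shrinking $\U$,
\begin{equation*}
\mu_n=\Psi(\mathcal G_n,\mathcal H_n,n^{-1/2})+O(n^{-2s})
\end{equation*}
with a fixed holomorphic function $\Psi$, and $\Psi(\mathcal G_n,\mathcal H_n,0)=Q_n'/Q_n$. Hence $\mu_n=Q_n'/Q_n+n^{-1/2}y_n+O(n^{-2s})$ with $y$ bounded in $Y$. Lemma \ref{lem:Y} gives the bound for $\mu$ in $Y$ and the formula for $\RR_n(\mu)$.

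Finally, the coefficients $\mu^{(p)}$ are, successively, uniform limits of holomorphic functions. So the functions $\RR_n(\mu)$ are holomorphic and uniformly bounded, which implies that $\mu$ is holomorphic with values in $Y$.
\end{proof}

\section{Non-uniqueness of the domain}

We can now prove the theorem from the introduction. At the smooth base point, the derivative of $\RR(\mu)$ vanishes modulo $c_0$. We therefore move to a nearby domain with a weak singularity at one boundary point, where the derivative is essentially a convolution operator.

\begin{thm}\label{thm:main}
Let $\Omega\subset\R^2$ be a bounded simply connected domain with $C^\infty$ boundary, parametrized by its exterior conformal map $\gamma:\T\to\partial\Omega$. Let $r\geq1$ be an integer and let $\mathcal O$ be a neighbourhood of $\gamma$ in $C^r(\T)$. There is a real-analytic map $x\mapsto\gamma_x$ from the open unit ball of an infinite-dimensional real Banach space to $\mathcal O$ such that
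\begin{enumerate}
\item each $\gamma_x$ is an embedding, and so bounds a Jordan domain $\Omega_x$,
\item no two of the domains $\Omega_x$ are congruent,
\item the operators $\A_{\Omega_x}$ have the same eigenvalues, counted with multiplicity, and are unitarily equivalent.
\end{enumerate}
\end{thm}
\begin{proof}
Take $s_0\geq\max(12,r+1)$. By proposition \ref{prop:generic} we may assume that $\Omega=z_0+\sqrt{t/\pi}\,\Omega_{a^*}$ with $a^*$ non-degenerate. Regard $X$ as a real Banach space, and for $a$ near $a^*$ put
\begin{equation*}
\Lambda(a)=\Big(\mu(a,\bar a),\ \big(\tr\,(H^{-1}E^{-1}\hat GE^{-1})^p\big)_{1\leq p<n_0}\Big).
\end{equation*}
By theorem \ref{thm:eigen}, and since $E^{-1}$ is trace class, $\Lambda$ is real-analytic with values in $Y_\R\times\R^{n_0-1}$, where $Y_\R$ consists of the real sequences in $Y$. The first component determines $\lambda_n$ for $n\geq n_0$. The traces then determine the other eigenvalues by Newton's identities. Apart from finitely many coordinates, $\Lambda$ is the map $F(a)=\RR(\mu(a,\bar a))$ into real $\ell^\infty$.

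\textit{Step 1: the first two derivatives of $F$.} Let $b_m=m^{-s}$. We identify $v\in X$ with the bounded sequence $\xi_m=m^sv_m$, extended by zero to $m<2$. Take a subsequence along which $\xi_{n+1-k}\to\alpha(k)$ for every $k$, and consider the points
\begin{equation*}
(a^*+\zeta b+\zeta'v,\ \overline{a^*}+\zeta b+\zeta'\bar v)\in\U
\end{equation*}
for small complex $\zeta,\zeta'$. There $\psi$ and $\tilde\psi$ have tails $\zeta\mathbf 1+\zeta'\alpha$ and $\zeta\mathbf 1+\zeta'\bar\alpha$, where $\mathbf 1$ is the constant sequence. By theorem \ref{thm:eigen} and proposition \ref{prop:form}, the uniformly bounded holomorphic functions $\RR_n(\mu)$ of $(\zeta,\zeta')$ converge along the subsequence to
\begin{equation*}
-Q_\infty^{-2}B(\zeta\mathbf 1+\zeta'\alpha,\ \zeta\mathbf 1+\zeta'\bar\alpha)+o(|\zeta|^2+|\zeta'|^2),
\end{equation*}
with $Q_\infty$ and $B$ taken at the base point. By Vitali's theorem their derivatives converge too. Since $\bK$ is Hermitian, we get
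\begin{equation*}
F_n'(a^*)v\to0,\qquad F_n''(a^*)[b,v]\to-2Q_\infty^{-2}\re B(\alpha,\mathbf 1).
\end{equation*}
By proposition \ref{prop:form} and lemma \ref{lem:kernel}, $-2Q_\infty^{-2}B(\alpha,\mathbf 1)=\sum_k\sigma(k)\alpha(k)$ for a fixed $\sigma\in\ell^1$. Testing with $\alpha(k)=e^{-ik\theta}$ gives
\begin{equation}\label{eq:sigma}
\sum_k\sigma(k)e^{-ik\theta}=-2Q_\infty^{-2}\,\overline{\chi|_{w=1}}\;\chi|_{w=e^{i\theta}}\;\kappa(0,\theta).
\end{equation}
Define $(\mathcal Cv)_n=\sum_k\sigma(k)\xi_{n+1-k}$ for $n\geq n_0$. Every subsequence has a further subsequence of the kind used above. Hence both $F'(a^*)$ and $F''(a^*)[b,\cdot]-\re\mathcal C$ have range in $c_0$.

\textit{Step 2: the derivative at a nearby point.} The function \eqref{eq:sigma} has no zeros, because $\chi$ has none and $a^*$ is non-degenerate. By Wiener's lemma $\sigma$ has a convolution inverse in $\ell^1$. Truncating the inverse convolution gives a bounded operator $\mathcal C'$ such that $\mathcal C\mathcal C'-I$ has range in $c_0$.

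Let $a^0=a^*+\epsilon b$ with small $\epsilon>0$, and consider the real-linear operator
\begin{equation*}
\mathcal L=\epsilon^{-1}F'(a^0)+i\im\mathcal C
\end{equation*}
from $X$ to complex $\ell^\infty$. By Taylor's formula $\mathcal L\mathcal C'=I+O(\epsilon)+Z$, where $Z$ has range in $c_0$. Fix $\epsilon$ so small that the term $I+O(\epsilon)$ is invertible. By section \ref{sec:op}, $\mathcal L\mathcal C'$ is Fredholm.

So $F'(a^0)=\epsilon\re\mathcal L$ has a right inverse modulo finite rank operators. Its kernel is infinite-dimensional, since the range of $\mathcal L$ contains an infinite-dimensional space of purely imaginary sequences. Both properties pass to $\Lambda'(a^0)$, and then to $\Lambda'(a)$ for all $a$ near $a^0$.

\textit{Step 3: a level set.} Choose a ball $\mathcal V$ in this neighbourhood on which $\|a-a^0\|<\epsilon/2$ and $\im a_2\neq0$. Choose $a^1\in\mathcal V$ at which the codimension of the range of $\Lambda'$ is smallest. Write $\Lambda=(\Lambda_1,\Lambda_2)$ with respect to this range and a finite-dimensional complement. By the analytic implicit function theorem, the level set of $\Lambda_1$ through $a^1$ contains a neighbourhood $\mathcal M$ of $a^1$ that is analytically parametrized by a ball in $\ker\Lambda'(a^1)$.

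If $\Lambda_2'(a)$ did not vanish on the tangent space $\ker\Lambda_1'(a)$ at some $a\in\mathcal M$, the range of $\Lambda'(a)$ would have smaller codimension than at $a^1$. Hence $\Lambda$ is constant on $\mathcal M$, and the domains $z_0+\sqrt{t/\pi}\,\Omega_a$ with $a\in\mathcal M$ all have the same eigenvalues. Their localization operators are positive, compact and injective, so they are unitarily equivalent. For small $\epsilon$ their boundary parametrizations are embeddings and lie in $\mathcal O$.

\textit{Step 4: non-congruence.} Suppose that $a,a'\in\mathcal M$ give congruent domains. By uniqueness of the normalized conformal map, there is $\theta$ such that either $a_m'=e^{im\theta}a_m$ for all $m$, or $a_m'=e^{im\theta}\overline{a_m}$ for all $m$. For large $m$ the arguments of $a_m$ and $a_m'$ lie in $(-\pi/4,\pi/4)$, so $\re e^{im\theta}>0$. This forces $e^{i\theta}=1$. The case $a'=\bar a$ is excluded because $\im a_2$ has constant sign on $\mathcal V$. Thus $a'=a$.
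\end{proof}

\subsection{Convex domains and the Ginibre process}
Positive curvature is an open condition in $C^2$, so theorem \ref{thm:main} has the following consequence.

\begin{cor}\label{cor:convex}
Let $2\leq r<\infty$. Every $C^r$ neighbourhood of a smooth convex domain with positive curvature, in particular of any disc, contains an infinite-dimensional family of pairwise non-congruent convex $C^r$ domains with positive curvature whose Gaussian localization operators are unitarily equivalent.
\end{cor}

\begin{rem}
The operators in such a family are all different, by the uniqueness theorem in \cite[Sec.~6]{LS}. No member of the family is a disc, by \cite{NT}.
\end{rem}

The infinite Ginibre process of intensity one is the determinantal point process given by the reproducing kernel of the Fock space with weight $e^{-\pi|z|^2}$.

\begin{cor}
For a family as in theorem \ref{thm:main}, the distribution of the number of points of this process in $\Omega_x$ does not depend on $x$.
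\end{cor}
\begin{proof}
The number of points is distributed as a sum of independent Bernoulli variables with parameters $\lambda_n$ \cite{HKPV}.
\end{proof}

\subsection{Mixed states with a Gaussian factor}
Taking products gives convex examples in every higher dimension, for states that may be arbitrary in all but one variable.

\begin{cor}
Let $N\geq2$, and let $S$ be the tensor product of the projection onto $\varphi$ in $L^2(\R)$ with a positive operator $S'$ of trace one on $L^2(\R^{N-1})$. There is an infinite-dimensional family of pairwise non-congruent bounded convex domains in $\R^{2N}$ whose mixed-state localization operators with state $S$ are unitarily equivalent.
\end{cor}
\begin{proof}
Let $\Omega_x$ be a family from corollary \ref{cor:convex} and let $\Omega'$ be a ball in $\R^{2N-2}$. The operator $\chi_{\Omega_x\times\Omega'}\star S$ is the tensor product of $\A_{\Omega_x}$ and $\chi_{\Omega'}\star S'$, so its unitary equivalence class does not depend on $x$. The maximal convex subsets of $\partial(\Omega_x\times\Omega')$ are copies of $\overline{\Omega_x}$ and of $\overline{\Omega'}$. As $\Omega_x$ is not a disc, the product determines $\Omega_x$ up to congruence.
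\end{proof}

\end{document}
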